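# Explanations over Networks of Argumentation Modules: Lasso Width, Dichotomies and the Cost of Maximality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual and semifactual explanations in abstract argumentation are intractable in the worst case. We determine how their cost depends on the attack structure. We consider frameworks made of modules of at most $c$ arguments, connected by an arbitrary directed network, with a weighted Hamming distance between labellings. For each of the complete, stable, preferred and semi-stable semantics we identify a network parameter $p$ such that, over any fixed network, explanations can be computed in time $2^{O(cp)}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log^2p\log\log p)$ on every network for which $p$ exceeds an absolute constant. Preferred and semi-stable semantics each need a parameter of their own. We classify verification and acceptance in the same way. Under the nondeterministic version of the hypothesis, we also determine when the second-level existence problems reduce to SAT in time $2^{O(c)}$ times a polynomial. The main tool is a flow–cut theorem for a new digraph measure, lasso width. On ordinary frameworks this measure gives fixed-parameter algorithms that strictly generalize those based on treewidth, acyclic backdoors and acyclic backdoor-treewidth.

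## 1 Introduction

An Argumentation Framework (AF) describes a dispute by a set of arguments and an attack relation (Dung 1995). A semantics, such as complete ($\mathtt{co}$), stable ($\mathtt{st}$), preferred ($\mathtt{pr}$) or semi-stable ($\mathtt{sst}$), selects the labellings that represent coherent positions.

Alfano, Greco, Parisi and Trubitsyna (2024) proposed to explain a labelling by comparing it with other labellings. A *counterfactual* is a nearest labelling in which a goal argument has a different status. A *semifactual* is a farthest one in which it has the same status. They showed that the associated problems are hard for the first or second level of the polynomial hierarchy, and often harder than their classical counterparts. Such results do not say which frameworks can be explained efficiently, or on which frameworks explaining costs more than reasoning.

**Example 1.** At a banquet, the chef chooses among conflicting dishes. The staff derive consequences of this choice. They consult one another in an intricate but acyclic pattern, and make no choices of their own. Finally, each of $t$ tables chooses its wines, subject to objections from one staff member. Every participant holds at most $c$ arguments.

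The resulting AF may have huge treewidth and many disjoint cycles. Still, once the chef's labels are fixed, the labels of the staff follow and the tables become independent. We will see that explanations take time $2^{O(c)}$, up to a polynomial factor, under $\mathtt{co}$, $\mathtt{st}$ and $\mathtt{pr}$. Under $\mathtt{sst}$, the Exponential Time Hypothesis (ETH) forces the exponent to grow almost linearly with $ct$. □

In this paper we carry out this analysis for every pattern of interaction.

**Contributions.**

- We introduce *lasso width*, and show that all eight explanation problems are fixed-parameter tractable in it under all four semantics (Theorem 1).
- For every network of modules we determine the exponent of weighted explanation, of verification and of acceptance, under ETH and up to a polylogarithmic factor (Theorem 2 and Table 1). This gives a dichotomy for every class of networks, with no closure assumption. Explanation can be arbitrarily more expensive than acceptance under $\mathtt{co}$ and $\mathtt{pr}$. Under $\mathtt{st}$ and $\mathtt{sst}$, one parameter governs both.
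- Under nondeterministic ETH, we characterize the classes of networks on which the existence problems for $\mathtt{pr}$ and $\mathtt{sst}$ have efficient SAT encodings (Theorem 3).
- We prove a polynomial-time flow–cut theorem for digraphs in which information can originate only on cycles (Theorem 4).

## 2 Preliminaries

We recall the complexity assumptions, the semantics and the problems. Throughout, $n$ is the input length and logarithms are binary.

### 2.1 Complexity Assumptions

By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), ETH is equivalent to the following statement: for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\varepsilon s})$. Nondeterministic ETH (NETH; Carmosino et al. 2016) is likewise equivalent to the same statement for nondeterministic algorithms that accept the unsatisfiable formulas.

We set $\Gamma(q)=\kappa\log^2q\log\log q$ for $q\ge16$, and $\Gamma(q)=\Gamma(16)$ otherwise. Here $\kappa$ is a sufficiently large absolute constant.

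Digraphs may have loops, which count as cycles. SCC stands for strongly connected component. We use the following result.

**Fact 1** (Seymour 1995; Even et al. 1998). *Let $y\ge0$ be node weights of total $\tau\le q$, where $q\ge16$, such that every cycle has weight at least $1$. Then a set of $O(\tau\log q\log\log q)$ nodes meeting all cycles can be found in polynomial time.*

### 2.2 Argumentation Framework

An AF is a finite digraph $\Lambda=\langle A,\mathrm{Att}\rangle$. We write the labels **in**, **und**, **out** as $1,\frac12,0$, and call $0$ and $1$ *decided*. For a labelling $L$ let
$$\Phi(L)(a)=1-\max\{L(b):(b,a)\in\mathrm{Att}\},\qquad\max\emptyset=0.$$
We write $L\sqsubseteq L'$ if $L'$ keeps every decided label of $L$. The operator $\Phi$ is $\sqsubseteq$-monotone. A labelling $L$ is (Baroni, Caminada and Giacomin 2011):

- *complete* if $\Phi(L)=L$;
- *stable* if it is complete and decides every argument;
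- *preferred* if it is a $\sqsubseteq$-maximal complete labelling;
- *semi-stable* if it is complete and its *range*, the set of decided arguments, is $\subseteq$-maximal among complete labellings.

Stable labellings are semi-stable, and semi-stable labellings are preferred. For $\sigma\in\{\mathtt{co},\mathtt{pr}\}$, *directionality* holds: if no attack enters $B\subseteq A$, the restrictions to $B$ of the $\sigma$-labellings are exactly the $\sigma$-labellings of the AF induced by $B$ (Baroni and Giacomin 2007).

A complete labelling $L$ is *improvable on* $B$ if some $L'\sqsupset L$ agrees with $L$ outside $B$ and satisfies $\Phi(L')=L'$ on $B$. The next lemma is a form of SCC-recursiveness (Baroni, Giacomin and Guida 2005).

**Lemma 1.** *(i) A preferred labelling is not improvable on any set. (ii) Let $B_1,\dots,B_t$ partition $A$, with no attack from a later block to an earlier one. A complete labelling that is improvable on no $B_i$ is preferred.*

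*Proof.* (i) An improvement $L'$ satisfies $L'\sqsubseteq\Phi(L')$, because outside $B$ we have $L'=\Phi(L)\sqsubseteq\Phi(L')$. Iterating $\Phi$ gives a complete labelling strictly above $L$.

(ii) If $L''\sqsupset L$ is complete, its values on the first block where the two differ improve $L$. ∎

### 2.3 Reasoning and Explanation Problems

The classical problems are verification ($\mathsf{VE}$), credulous acceptance ($\mathsf{CA}$) and skeptical acceptance ($\mathsf{SA}$). They ask, respectively, whether a given labelling is a $\sigma$-labelling, and whether a given argument has label $1$ in some, or in every, $\sigma$-labelling.

For positive integer weights $\omega$, the distance between $L$ and $L'$ is $\sum_{a:L(a)\ne L'(a)}\omega(a)$. This is a case of the measure $\eta$ of Alfano et al. (2024), and unit weights give their measure $\delta$.

Given a $\sigma$-labelling $L$, a goal $g$ and a number $k$, the *existence problems* are as follows.

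- $\mathsf{CF\text{-}EX}$: is there a $\sigma$-labelling $L'$ with $L'(g)\neq L(g)$ at distance at most $k$?
- $\mathsf{SF\text{-}EX}$: is there a $\sigma$-labelling $L'$ with $L'(g)=L(g)$ at distance at least $k$?

Counterfactuals and semifactuals are the labellings that attain the optimal distance. Six further problems ask whether a given labelling is optimal, and whether a given argument is accepted in some, or in every, optimal labelling. We call all eight the *explanation problems*.

## 3 Networks and Lasso Width

In this section we define the model and the parameters, and state the main results.

**Definition 1 (AF over a network).** A *network* is a digraph $N$. An AF lies *over* $N$ if its arguments are partitioned into possibly empty *modules* $A_v$, one for each node $v$, such that:

- an attack from $A_u$ to $A_v$, with $u\ne v$, occurs only if $(u,v)$ is an edge;
- if $v$ has no loop, then $A_v$ contains no cycle other than self-attacks.

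The *module size* $c\geq1$ is the largest size of a module. The network and the partition are part of the input. We write $A_S$ for $\bigcup_{v\in S}A_v$.

Every AF lies, with $c=1$, over its own attack graph with self-attacks removed.

A node is *live* if it can be reached from a cycle. The *live components* of a digraph are the weakly connected components of the subgraph induced by its live nodes.

**Definition 2 (Lasso width).** A set $T$ of nodes is *balanced* for a set $W$ if every live component of $G-T$ contains at most $|W|/2$ nodes of $W$. The *lasso width* $w(G)$ is the least $k$ such that every $W$ has a balanced set of size at most $k$. The lasso width of an AF is that of its attack graph with self-attacks removed.

Lasso width does not increase on passing to a subgraph. It is at most the size of any feedback vertex set, and at most the treewidth plus one.

It is also at most the acyclic backdoor-treewidth plus one. That parameter is the least treewidth of the torso of a feedback vertex set $B$, where the torso makes the neighbourhood $\partial D$ of each weak component $D$ of $G-B$ a clique (Dvořák et al. 2022). To see the bound, add a leaf bag $D\cup\partial D$ for each $D$ to a tree decomposition of the torso. This gives a tree decomposition of $G$, so deleting some bag leaves at most half of $W$ in each component. If that bag is $D\cup\partial D$, deleting $\partial D$ suffices, because no node of $D$ remains live.

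**Example 2.** Let a mutual attack feed the source of a $t\times t$ grid oriented rightwards and downwards. Let each grid argument attack one member of a private mutual attack. Deleting one node of the first pair leaves only the private pairs live, so $w\le2$.

Now let a feedback vertex set $B$ have a torso of treewidth $k$. Every grid node in a component $D$ of $G-B$ contributes its own node to $\partial D$, and $|\partial D|\le k+1$. Hence $|D|=O(k)$ and $G$ has treewidth $O(k)$. So $k=\Omega(t)$. □

**Theorem 1.** *On AFs of lasso width $w$, with no decomposition given, all classical and explanation problems can be solved in time:*

- $2^{O(w\Gamma(w))}n^{O(1)}$ *for $\sigma\in\{\mathtt{co},\mathtt{st}\}$; and*
- $2^{2^{O(w\Gamma(w))}}n^{O(1)}$ *for $\sigma\in\{\mathtt{pr},\mathtt{sst}\}$.*

The classification needs five further parameters.

**Definition 3.** Let $N_r$ be the subnetwork induced by the nodes that can reach $r$, including $r$. Let $N^+$ be obtained from $N$ by adding, for every two distinct nodes in a common SCC, a new sink with an edge from both. We define:

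- $w^\circ(N)=\max_Kw(N[K])$, over the SCCs $K$;
- $w^\uparrow(N)=\max_rw(N_r)$;
- $w^+(N)=w(N^+)$ and $w^{+\uparrow}(N)=\max_rw^+(N_r)$;
- $\mathrm{fb}(N)$, the largest feedback vertex number of a live component ($0$ if there is none).

We have $w^\circ\le w^\uparrow\le w\le w^+\le\mathrm{fb}$ and $w^\uparrow\le w^{+\uparrow}\le w^+$. For $w^+\le\mathrm{fb}$, note that at most one live component holds a majority of $W$, and delete a feedback vertex set of it. The other inequalities follow from monotonicity.

**Example 3.** Take $m$ nodes with loops.

- If they form a directed path, then $w^+=1$ and $\mathrm{fb}=m$.
- If they form a path with edges in both directions, then $w=1$ and $w^{+\uparrow}\ge m/2$.
- If they are nonadjacent and each pair has a private common sink, then $w^{+\uparrow}=1$ and $w\ge m/2$.
- If they form a transitive tournament, then $w^\circ=1$ and $w^\uparrow\ge m/2$.

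For the lower bounds, take the looped nodes as $W$. Deleting a sink helps no more than deleting one of its two in-neighbours.

In Example 1 we have $w^+=1$, and $\mathrm{fb}=t+1$ if the chef reaches every table. □

| $\sigma$ | $\mathsf{VE}$ | $\mathsf{CA}$ | $\mathsf{SA}$ | $\mathsf{CF\text{-}EX}$ | $\mathsf{SF\text{-}EX}$ |
|---|---|---|---|---|---|
| $\mathtt{co}$ | P | $w^\uparrow$ | P | $w$ | $w$ |
| $\mathtt{st}$ | P | $w$ | $w$ | $w$ | $w$ |
| $\mathtt{pr}$ | $w^\circ$ | $w^\uparrow$ | $w^{+\uparrow}$ | $w^+$ | $w^+$ |
| $\mathtt{sst}$ | $w$ | $\mathrm{fb}$ | $\mathrm{fb}$ | $\mathrm{fb}$ | $\mathrm{fb}$ |

*Table 1: The parameter that governs each problem. Distances are weighted. P marks problems known to be polynomial on all AFs.*

**Theorem 2.** *Consider a problem in Table 1 whose entry is a parameter, and let $p$ be the value of that parameter on a network $N$.*

- *On AFs over $N$, the problem can be solved in time $2^{O(cp)}|N|^{O(p)}n^{O(1)}$, with absolute constants. The bound for the existence problems holds for all eight explanation problems.*
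- *Assume ETH. There are absolute constants $\alpha,p_0>0$ such that, for every fixed $N$ with $p\ge p_0$, the problem on AFs over $N$ cannot be solved in time $2^{\alpha cp/\Gamma(p)}n^{O(1)}$.*

Since $p/\Gamma(p)$ tends to infinity, we obtain a dichotomy.

**Corollary 1.** *Assume ETH, and let $\mathcal N$ be any class of networks. A problem as in Theorem 2 can be solved in time $2^{O(c)}n^{O(1)}$ over $\mathcal N$ iff its parameter is bounded on $\mathcal N$.*

For the second-level semantics, there is another boundary beyond this one.

**Theorem 3.** *Assume NETH, and let $\mathcal N$ be any class of networks. Over $\mathcal N$, each of the weighted problems $\mathsf{CF\text{-}EX}$ and $\mathsf{SF\text{-}EX}$ has a many-one reduction to SAT running in time $2^{O(c)}n^{O(1)}$:*

- *for $\sigma=\mathtt{pr}$, iff $w^\circ$ is bounded on $\mathcal N$; and*
- *for $\sigma=\mathtt{sst}$, iff $w$ is bounded on $\mathcal N$.*

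## 4 Decompositions and Flows

We show that a digraph $G=(V,E)$ either can be decomposed or can carry a large amount of information.

### 4.1 Decompositions

A *region* with *guard* $S$ is a union $R$ of live components of $G-S$. Let $\mathrm{In}(R)$ and $\mathrm{Out}(R)$ be the sets of its in-neighbours and out-neighbours outside $R$. Then $\mathrm{Out}(R)\subseteq S$, and no node of $\mathrm{In}(R)$ is live in $G-S$.

A cycle and a path witnessing that a node is live lie in that node's live component. Hence, for every set $T$:

$(\ast)$ The live components of $G-S-T$ that meet $R$ are exactly the live components of $G[R]-T$.

**Definition 4 (Decomposition).** A *decomposition of order $q$* is a rooted tree of regions, each supplied with a guard of size at most $q$. The root is the set of live nodes, with empty guard, and the leaves are empty. A nonempty region $R$ either:

- *branches* on some $v\in R$, and its only child is the set of live nodes of $G[R]-v$; or
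- *splits* into two nonempty children that partition $R$ and have no edge between them.

Such a tree has $O(|V|)$ regions.

**Lemma 2.** *(i) If $G$ has a decomposition of order $q$, then $w(G)\le q+1$.*

*(ii) Let $q\geq 4$. Suppose an oracle returns, for each $W$ of size $q$, a balanced set of size at most $q/4$. Then a decomposition of order $2q$ can be built in polynomial time. If $Z$ is a set of sinks, and the answers avoid $Z$ whenever $W$ does, then all guards can be chosen to avoid $Z$.*

*Proof.* (i) If the root contains at most half of $W$, take $T=\emptyset$. Otherwise take a lowest region $R$ containing more than half of $W$. Let $T$ be its guard, together with its branching node if it has one. By $(\ast)$, every live component of $G-T$ misses $R$ or lies in a child of $R$.

(ii) We process a nonempty region $R$ with a guard $S$ of size at most $q$. If $|S|<q$, we branch on a node of $R$ that lies on a cycle, and add it to the guard.

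If $|S|=q$, we obtain a balanced set $T$ for $S$. We branch on nodes of $T$ as long as the current region contains one, which leads to the set of live nodes of $G[R]-T$. We then split off its components one at a time. All these steps have guards contained in $S\cup T$.

Each resulting component $R'$ lies in a live component $K$ of $G-T$. By $(\ast)$, it is a live component of $G[K]-S$, and hence of $G-T-(S\cap K)$. So $R'$ has the guard $T\cup(S\cap K)$, of size at most $3q/4$, and we continue from it. Under the last assumption of the lemma, no step puts a node of $Z$ into a guard. ∎

### 4.2 Flows

A *lasso with tip $z_0$* is a sequence of distinct nodes $z_0,\dots,z_r$, with edges $z_{i+1}\to z_i$ and an edge from some $z_j$ to $z_r$. A node is live in $G-T$ iff it is the tip of a lasso avoiding $T$. If every node of a set has an in-neighbour in that set, then walking backwards finds a lasso inside the set with any prescribed tip.

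A *link* consists of a lasso $Q$ with tip $u$ and a path $P$ from $u$ to some node $v$. It *joins* $u$ and $v$, in either order. Its *load* at $z$ is $[z\in Q]+[z\in P\setminus\{u\}]$.

A *chain* between $a\neq b$ is a sequence of links joining the consecutive members of a sequence of distinct nodes from $a$ to $b$. Its load is the sum of their loads. If a chain avoids $T$, its ends lie in one live component of $G-T$.

**Definition 5 (Flow).** A *flow of congestion $\gamma$* on $U\subseteq V$ assigns to each unordered pair in $U$ a probability distribution on the chains between them, so that the total expected load at each node is at most $\gamma|U|$.

Let $m=|U|\ge2$, and let $T$ be balanced for $U$. At least $m^2/4$ pairs do not share a live component of $G-T$, so all their chains meet $T$. A flow of congestion $\gamma$ therefore gives
$$w(G)\ge m/(4\gamma).\tag{1}$$
The next theorem is an approximate converse.

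**Theorem 4.** *Given $G$ and $q\ge16$, one can find in polynomial time either a decomposition of order $2q$, or a set $U$ with $q/2<|U|\le q$ that carries a flow of congestion $\Gamma(q)$.*

The proof uses two rounding lemmas.

**Lemma 3.** *Let $y\ge0$ be node weights with $y(V)\le q$, such that every lasso with tip in $Y$ has weight at least $1$. One can find in polynomial time a set $T$ of size $O(y(V)\log q\log\log q)$ such that no node of $Y$ is live in $G-T$.*

*Proof.* Let $D(z)$ be the least weight of a path from $z$ to $Y$, counting both ends. For $r\in(0,\frac12)$ put $T_r=\{z:D(z)-y(z)<r\le D(z)\}$. By averaging, some $T_r$ has size at most $2y(V)$.

Every cycle inside $B=\{z:D(z)<\frac12\}$ has weight more than $\frac12$. Otherwise the cycle and a lightest path from it to $Y$ would contain a lasso of weight below $1$ with tip in $Y$. Fact 1, applied to $2y$, gives a feedback vertex set $F$ of $G[B]$ of the required size.

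A lasso with tip in $Y$ that stays in $B$ meets $F$. If it leaves $B$, its first node with $D\ge r$ belongs to $T_r$. So we take $T=T_r\cup F$. ∎

**Lemma 4.** *Let $2\le|U|\le q$. In polynomial time one can either determine that $U$ carries a flow of congestion $\Gamma(q)$, or find sets $X$ and $T$ such that:*

- *$b=\min(|U\cap X|,|U\setminus X|)$ is positive and $|T|\le b/4$; and*
- *no live component of $G-T$ meets both $X$ and $V\setminus X$.*

*Proof.* Suppose first that two nodes $a,a'\in U$ do not share a live component. Take $T=\emptyset$, and let $X$ be the live component of $a$, or $\{a\}$ if $a$ is not live. So we may assume that $U$ lies in one live component, and we replace $G$ by that component. Put $m=|U|$.

*Step 1: a linear program.* Given node weights $x\ge0$, the length of a chain is $\sum_zx(z)\,\mathrm{load}(z)$. Shortest chains define a finite pseudometric $d$, where $d(a,a)=0$.

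Let $h(u)$ be the least weight of a lasso with tip $u$. Let $\pi(u,v)$ be the least weight of a path from $u$ to $v$, not counting $u$. Then
$$d(u,v)\le h(u)+\pi(u,v),\qquad h(v)\le h(u)+\pi(u,v).\tag{2}$$
Moreover, $h(u)$ is the minimum over $z$ of $\pi(z,u)$ plus the least weight of a cycle through $z$. So $h$, $d$ and shortest chains can be computed in polynomial time.

Minimize $\beta=x(V)$ subject to $\sum_{\{a,a'\}\subseteq U}d(a,a')\ge m$. This is a linear program, with one extra variable for each pair that is bounded above by the length of each of its chains. The ellipsoid method solves it in polynomial time.

The dual program sends $\beta/m$ units between each pair, with total load at most $1$ at each node. Thus $U$ carries a rational flow of congestion $1/\beta$. We may therefore assume $\beta<1/\Gamma(q)$, and we fix an optimal $x$.

*Step 2: a map to the line.* We find a function $f:V\to\mathbb R$ that is $1$-Lipschitz for $d$ and satisfies
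$$\int b(\theta)\,d\theta\ge\frac1{48\log m},\tag{3}$$
where $b(\theta)$ is the size of the smaller side of $U$ in the cut $X_\theta=\{f\le\theta\}$. Let $\Delta\ge2/m$ be the average of $d$ over $U\times U$.

Suppose some $a\in U$ has at least $m/2$ points of $U$ within distance $\Delta/4$. Take $f=d(a,\cdot)$. Its average on $U$ is at least $\Delta/2$, so the integral over $\theta\geq\Delta/4$ is at least $m\Delta/4\ge\frac12$.

Otherwise we grow balls, as Leighton and Rao (1999) do. Put $\rho=\Delta/(12\log m)$. Pick a remaining point of $U$, and take the least $j\ge0$ such that its ball of radius $(j+1)\rho$ has at most $4/3$ times as many remaining points as its ball of radius $j\rho$. Then $j\le3\log m$. Keep the remaining points of the smaller ball as a cluster, remove the larger ball, and repeat.

The clusters are more than $\rho$ apart. Each has fewer than $m/2$ points, and together they have at least $3m/4$. So they can be divided greedily into two groups of at least $m/8$ points each. Let $f$ be the distance to the first group. The integral is then at least $m\rho/8$, which proves (3).

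*Step 3: a fractional cut.* For $\theta\notin f(V)$ define
$$S_\theta=\{v:|f(v)-\theta|\le2x(v)\},\qquad Y_\theta=\{u:|f(u)-\theta|\le2h(u)\}.$$
If an edge $u\to v$ crosses the cut $X_\theta$ in either direction, then $\theta$ lies between $f(u)$ and $f(v)$. These values differ by at most $h(u)+x(v)$. Hence $v\in S_\theta$ or $u\in Y_\theta$.

Put $y_\theta(z)=5x(z)/h(z)$ if $|f(z)-\theta|\le6h(z)$, and $y_\theta(z)=0$ otherwise. We claim that every lasso $Q$ with tip in $Y_\theta$ has $y_\theta(Q)\ge1$.

Choose $z_0\in Q\cap Y_\theta$ with $H=h(z_0)$ as large as possible. We have $H>0$, because $\theta\notin f(V)$. Walk backwards in $Q$ to obtain a lasso $z_0,z_1,\dots$, whose $x$-weight is at least $H$. Let $t$ be least with $x(z_0)+\dots+x(z_t)\ge H/2$.

For $i\le t$ we have $\pi(z_i,z_0)<H/2$, so (2) gives
$$h(z_i)\ge H/2,\qquad|f(z_i)-\theta|\le h(z_i)+5H/2\le6h(z_i).$$
We also have $h(z_i)<5H/2$. Otherwise the middle bound would put $z_i$ in $Y_\theta$, contrary to the choice of $z_0$. Hence $y_\theta(z_i)\ge2x(z_i)/H$, and summing over $i\le t$ proves the claim.

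*Step 4: rounding.* Integrating node by node gives
$$\int\bigl(|S_\theta|+y_\theta(V)\bigr)\,d\theta\le4\beta+60\beta.$$
By (3), some $\theta\notin f(V)$ has $b(\theta)>0$ and $|S_\theta|+y_\theta(V)=O(\beta\log m)\,b(\theta)$. We can find it, since these functions are piecewise constant with $O(|V|)$ pieces. For large $\kappa$ we have $y_\theta(V)\le q$.

Let $T$ consist of $S_\theta$ and the set that Lemma 3 gives for $Y_\theta$. No crossing edge has both ends live in $G-T$. Finally, $|T|=O(\beta\log^2q\log\log q)\,b(\theta)\le b(\theta)/4$ for large $\kappa$. ∎

*Proof of Theorem 4.* We implement the oracle of Lemma 2. Given $W$, start with $U=W$, and apply Lemma 4 while $|U|>q/2$. If it reports a flow, output $U$. Otherwise record the set it returns and discard the smaller side of $U$.

The union $T$ of the recorded sets has size at most $q/4$. A live component of $G-T$ lies on one side of every cut. So it meets $W$ within a single discarded part or within the final $U$. Each of these has size at most $q/2$. ∎

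## 5 Computing Explanations

Let $\mathsf{OPT}^\sigma$ be the problem of finding a $\sigma$-labelling of least total cost, given a cost in $\mathbb Z\cup\{\infty\}$ for each argument and label. Finite costs express the distance or its negative, and infinite costs forbid labels.

Every problem of Section 2.3 reduces to at most two instances of $\mathsf{OPT}^\sigma$. For example, an argument is accepted in some counterfactual iff the optimum is finite and does not change when that argument is forced to have label $1$.

We use *propagation* repeatedly. Suppose that all attackers of $a$ other than $a$ itself are labelled, with maximum $\mu$. The equation of $a$ then has exactly one solution: $\min(\frac12,1-\mu)$ if $a$ attacks itself, and $1-\mu$ otherwise. So the labels over an acyclic set of nodes are determined, in polynomial time, by the labels over its outside in-neighbours.

**Lemma 5.** *Given an AF over $N$ and a decomposition of $N$ of order $q\ge1$, the problem $\mathsf{OPT}^\sigma$ can be solved in time $2^{O(cq)}n^{O(1)}$ for $\mathtt{co}$ and $\mathtt{st}$, and in time $2^{2^{O(cq)}}n^{O(1)}$ for $\mathtt{pr}$ and $\mathtt{sst}$.*

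*Proof.* Propagation fixes the labels outside the root. Let $R$ be a region with guard $S$.

A *context* of $R$ is a labelling of $A_{\mathrm{In}(R)}$ obtained by labelling $A_S$ arbitrarily and propagating over the non-live nodes of $N-S$. An *effect* assigns a value in $\{0,\frac12,1\}$ to each argument of $A_{\mathrm{Out}(R)}$. It stands for the largest label of an attacker in $A_R$, and is read as $0$ elsewhere. A *state* is a context together with an effect. There are at most $9^{cq}$ states, and the root and the leaves have one each.

We define *transitions* between the state of a region and the states of its children. At a split, the contexts of the children must be restrictions of the context of $R$. The effect of $R$ must be the pointwise maximum of their effects.

Suppose $R$ branches on $v$ and has child $R'$. Put $B=R\setminus R'$. The set $B\setminus\{v\}$ is acyclic and receives no edge from $R'$. A transition chooses labels on $A_v$ and propagates them, together with the context, to $A_B$. It requires that:

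- the context of $R'$ agrees with these labels and with the context of $R$;
- the equations on $A_v$ hold, where the effect of $R'$ accounts for the attackers in $A_{R'}$;
- the effect of $R$ is the maximum of the effect of $R'$ and the labels of the attackers in $A_B$.

A *run* is a compatible choice of states and transitions on the whole tree, and it defines a labelling. By downward induction its contexts are the true labels. By upward induction its effects are the true maxima. So the labelling is complete. Conversely, every complete labelling defines a run. A cheapest run can be found bottom-up, which settles $\mathtt{co}$. For $\mathtt{st}$ we forbid the label $\frac12$.

For $\mathtt{pr}$, order the labels by $\sqsubseteq$. For $\mathtt{sst}$, rank both decided labels equally and above $\frac12$. The *type* of a run on a subtree consists of its top state and a set of pairs. This set has a pair for each run on the subtree that is at least as good at every argument labelled there. The pair records that run's top state, and whether it is strictly better somewhere.

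A type is determined by the top transition and the types at the children, and there are $2^{2^{O(cq)}}$ types. We keep a cheapest run of each type. At the root we discard the types that record a strictly better run. ∎

*Proof of Theorem 1.* Apply Theorem 4 with $q=16,32,\dots$ until it returns a decomposition. By (1), a failure at $q$ implies $w\ge q/(8\Gamma(q))$. So the final $q$ is $O(1+w\Gamma(w))$. Now apply Lemma 5 with $c=1$. ∎

*Proof of the upper bounds in Theorem 2.* If $p=0$, propagation suffices. Otherwise, exhaustive search finds balanced sets and feedback vertex sets of size at most $p$ in time $|N|^{O(p)}$.

*Complete and stable semantics.* Lemmas 2 and 5 solve $\mathsf{OPT}^\sigma$ within the bound for $p=w$.

*Preferred semantics.* We solve $\mathsf{OPT}^{\mathtt{pr}}$ within the bound for $p=w^+$. Regard the AF as lying over $N^+$, with empty modules at the new sinks.

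If $W$ contains no new sink, a balanced set stays balanced when each new sink in it is replaced by one of its in-neighbours. So Lemma 2 gives a decomposition of $N^+$ of order $O(p)$ whose guards avoid the new sinks.

By Lemma 1, it suffices to test that the labelling is not improvable on $A_K$, for each SCC $K$ of $N$ that contains a cycle. For each $a\in A_K$, add to its module a *probe* $a^*$. The probe attacks nothing, and is attacked by exactly those attackers of $a$ that lie outside $A_K$. The equation of $a$ becomes
$$L(a)=\min\bigl(L(a^*),\,1-\max\{L(b):b\in A_K\text{ attacks }a\}\bigr).$$
So the test needs only the labels of $A_K$ and of its probes.

Suppose a region $R$ contains $u\in K$. Then it contains every new sink attached to $u$, because these sinks are not in its guard. Hence $K\setminus R\subseteq\mathrm{In}(R)$, and no split divides $K\cap R$. The regions that meet $K$ therefore form a path from the root.

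The last region on this path has some guard $S$ and branches on some $v$. Its transitions know all labels over $K$. No node of $K$ is live in $N^+-S-v$, so $S\cup\{v\}$ meets every cycle of $K$. We list all solutions on $A_K$ by trying the $2^{O(cp)}$ labellings over $K\cap(S\cup\{v\})$ and propagating. We delete the transitions that fail the test, and find a cheapest run.

*Semi-stable semantics.* The labels over non-live nodes are fixed, and there are no edges between different live components. So the complete labellings form a product over the live components. The semi-stable labellings are those that are range-maximal in every factor. We list each factor by trying all labellings over a minimum feedback vertex set, and compare its members pairwise. This solves $\mathsf{OPT}^{\mathtt{sst}}$ within the bound for $p=\mathrm{fb}$.

*Acceptance under $\mathtt{co}$ and $\mathtt{pr}$.* If the queried argument lies in $A_r$, directionality lets us work over $N_r$. Credulous acceptance is the same under these two semantics. This gives the entries $w^\uparrow$ and $w^{+\uparrow}$.

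*Verification.* First check that the given labelling $L$ is complete. For $\mathtt{sst}$, forbid $\frac12$ on the range of $L$, and use $\mathsf{OPT}^{\mathtt{co}}$ to minimize the number of undecided arguments.

For $\mathtt{pr}$, test improvability on each $A_K$ by the same minimization over $N[K]$, this time forcing the decided labels of $L$. Outside attackers with label $1$ or $\frac12$ are simulated by one unattacked argument and one self-attacking argument in each module. ∎

## 6 Lower Bounds

Fix a network $N$ whose parameter $p$ is at least a large absolute constant. Given a 3-CNF formula $\varphi$ with $s$ clauses, we build in polynomial time an instance over $N$ whose answer decides $\varphi$, with
$$c=O\bigl(s\,\Gamma(p)/p\bigr)+O_N(\sqrt s).\tag{4}$$
The first implicit constant is absolute. By ETH, this proves the lower bounds of Theorem 2 for a sufficiently small $\alpha$.

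### 6.1 Placing a Formula

A set of nodes is *rooted* if it contains a cycle from which all its nodes can be reached inside the set. A CNF formula is *placed* in $G$ if each variable has a rooted *support*, and each clause is located at a node that lies in the supports of all its variables.

**Lemma 6.** *Fix $G$ with $w=w(G)\ge34$. From $\varphi$ one can compute in polynomial time a placed formula $\psi$ and a variable $y^*$ such that:*

1. *the all-zero assignment satisfies $\psi$;*
2. *$\psi^*=\psi\wedge y^*$ is satisfiable iff $\varphi$ is;*
3. *clause sizes and numbers of occurrences of variables are $O(1)$;*
4. *each node lies in $O(s\,\Gamma(w)/w)+O_G(\sqrt s)$ supports.*

*Proof.* Add the literal $\neg u$ to every clause, for a new variable $u$. Give each occurrence of a variable its own copy. Connect the copies of each variable in a path of equalities, each written as two clauses. The result $\varphi'$ has $O(s)$ clauses and satisfies 1–3, with any copy of $u$ as $y^*$.

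Put $q=\lfloor w/2\rfloor-1$. By Lemma 2(i) and Theorem 4, some set $U$ of size $m=\Omega(w)$ carries a rational flow of congestion $\Gamma(w)$. Divide $U$ as evenly as possible into $U_1$ and $U_2$.

Send each variable of $\varphi'$ to a random node of $U_1$, and each clause to a random node of $U_2$, independently. For each occurrence, draw from the flow a chain between the nodes of its variable and of its clause. A given pair of nodes arises with probability at most $5/m^2$. So the total load $X_z$ at a node $z$ has expectation $O(s\,\Gamma(w)/m)$.

Each summand of $X_z$ is $O_G(1)$, and is independent of all but $O(1)$ other summands. Hence $\sum_z(X_z-\mathbb EX_z)^2$ has expectation $O_G(s)$. Each term in its expansion depends on $O(1)$ choices, so the method of conditional expectations finds an outcome that attains this bound. In that outcome, $X_z\le\mathbb EX_z+O_G(\sqrt s)$ for all $z$.

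Create a variable for each link of each chosen chain, supported on the nodes of the link. Equate consecutive links at the node where they join. At the node of each old variable, equate the first links of its chains. At the node of each old clause, write that clause on the last links of its chains. Let $y^*$ be a first link of a copy of $u$. ∎

We also need $\psi^\dagger=\psi^*\wedge\bigwedge_zt_z$, where $z$ ranges over the live nodes. The new variable $t_z$ is supported on a lasso with tip $z$, and its unit clause is located at $z$. This formula is satisfiable iff $\varphi$ is, and the all-zero assignment falsifies one of its clauses at every live node. Clauses that involve only $y^*$ are located on the cycle of its support.

### 6.2 Gates and Queries

A *gate* at a node $v$ has an equation
$$g=\min(\ell_1,\dots,\ell_t)\qquad\text{or}\qquad g=\min(\tfrac12,\ell_1,\dots,\ell_t).$$
Each $\ell_i$ is a gate $x$, or its negation $\neg x=1-x$, located at $v$ or at an in-neighbour of $v$.

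We represent a gate by two arguments $g$ and $\bar g$, where $g$ attacks $\bar g$. The argument $g$ is attacked by the argument for $\neg\ell_i$, for each $i$, and in the second form also by itself. Complete labellings are then exactly the solutions of the equations. By negation we also have $\max$ gates.

We use the following devices.

- A *marker* is a gate $\mathrm{mk}(x)=\max(\frac12,x)$. It is decided iff $x=1$.
- A *wire* on a set $H$ has gates $y_z=y_{\mathrm{par}(z)}$ for $z\in H$, where $\mathrm{par}(z)\in H$ is an in-neighbour of $z$. On a rooted set we choose $\mathrm{par}$ with a single cycle, so that all gates share one arbitrary value. By Lemma 1(i), wires are decided in preferred labellings.
- Gates at nodes that can reach $r$ can be *collected*: their minimum or maximum is computed at $r$ along an in-tree, with one extra gate per node.
- Inside an SCC, a marker $g$ at a node $r$ can *latch* wires on rooted sets. Copy $g$ once around a cycle through $r$, and then along an out-tree. At one node $z$ on the cycle of each wire to be latched, replace the equation by
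$$y_z=\max(\min(y_{\mathrm{par}(z)},g),\neg g).$$
If $g=1$, the wire is unconstrained as before. If $g=\frac12$, it is forced to $\frac12$.

In every construction below, a cycle of dependencies either follows the cycle of a wire or passes through a latching marker. In both cases it goes around a cycle of $N$. So it stays inside one module only at a node with a loop, and the AF lies over $N$. All other gates are $\sqsubseteq$-monotone functions of the wires and the latching markers.

Give some *heavy* arguments a weight $M$ larger than the number of arguments, and give the others weight $1$. We then have two kinds of query.

- $\mathsf{CF\text{-}EX}$ with $k=M-1$ asks whether the goal can change while no heavy argument changes.
- $\mathsf{SF\text{-}EX}$, with a new isolated goal and with $k$ equal to $M$ times the number of heavy arguments, asks whether all heavy arguments can change together.

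In particular, both problems can ask whether one given argument can change.

For a placed formula $\chi$, the *basic circuit* $\mathcal B(\chi)$ has a wire for each variable and a $\max$ gate for each clause. At each live node $z$ it also has the minimum $F_z$ of the clause gates located at $z$. A two-valued assignment gives a stable labelling, and is a model iff all $F_z=1$. If a three-valued assignment makes all $F_z=1$, then every completion of it is a model.

The circuits in Sections 6.3 and 6.4 use $O(1)$ gates for each variable at each node of its support, and $O_N(\log s)$ further gates. So Lemma 6 gives (4) for all of them.

### 6.3 The Parameters $w$, $w^\uparrow$ and $w^\circ$

Unless stated otherwise, we apply Lemma 6 to $N$.

**Counterfactuals under $\mathtt{co}$ and $\mathtt{st}$.** Take $\mathcal B(\psi\wedge(y^*\vee\neg y^*))$ and its all-zero solution. Make the gates $F_z$ heavy, and take a gate of the wire $y^*$ as the goal. If no $F_z$ changes, then $y^*$ stays decided. So the answer is yes iff $\psi^*$ is satisfiable.

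**Semifactuals under $\mathtt{co}$ and $\mathtt{st}$.** Take $\mathcal B(\psi^\dagger)$ and its all-zero solution, in which every $F_z$ is $0$. For $\mathtt{st}$, make the gates $F_z$ heavy. For $\mathtt{co}$, add heavy markers $\mathrm{mk}(F_z)$ instead. All heavy arguments change iff all $F_z$ become $1$, which is possible iff $\varphi$ is satisfiable.

**Acceptance under $\mathtt{st}$.** The circuit $\mathcal B(\psi^*)$ with the markers $\mathrm{mk}(F_z)$ has a stable labelling iff $\varphi$ is satisfiable. Add two new arguments, with $a$ attacking $a'$. Then $a$ is credulously accepted iff $\varphi$ is satisfiable, and $a'$ is skeptically accepted iff it is not.

**Credulous acceptance under $\mathtt{co}$ and $\mathtt{pr}$.** Apply Lemma 6 to a network $N_r$ that attains $w^\uparrow$. In $\mathcal B(\psi^*)$, collect $\min_zF_z$ at $r$. This gate is credulously accepted iff $\varphi$ is satisfiable.

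**Verification under $\mathtt{sst}$.** Add to $\mathcal B(\psi)$ a wire $t$ on the support of $y^*$. Add the markers $\mathrm{mk}(F_z)$, $\mathrm{mk}(t)$, $\mathrm{mk}(\neg t)$ and $g=\mathrm{mk}(\max(y^*,t))$. Let $L_i$ be the solution with $t=i$ and all other wires $0$.

No solution decides both $\mathrm{mk}(t)$ and $\mathrm{mk}(\neg t)$. So $L_1$, which leaves only the latter undecided, is semi-stable.

The solution $L_0$ leaves only $\mathrm{mk}(t)$ and $g$ undecided. A solution has strictly larger range iff it has $t=0$, $y^*=1$ and all $F_z=1$. Hence $L_0$ is semi-stable iff $\varphi$ is unsatisfiable.

A semi-stable labelling with $g\ne1$ has $t=0$, so its range is contained in that of $L_0$. It follows that $g$ can change from $L_1$ iff $\varphi$ is unsatisfiable.

**Verification under $\mathtt{pr}$.** Apply Lemma 6 to an SCC that attains $w^\circ$. Add to $\mathcal B(\psi^*)$ a wire $t$ through a node $r$, and compute $g=\mathrm{mk}(\max(t,\min_zF_z))$ at $r$. Let $g$ latch all wires except $t$.

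For $t=0$ there is exactly one solution $L_0$ with $g=\frac12$. It lies below every solution with $t=0$ and $g=1$, and such a solution exists iff $\psi^*$ is satisfiable. So $L_0$ is preferred iff $\varphi$ is unsatisfiable.

For $t=1$ every solution has $g=1$, and setting the other wires to $0$ gives a stable labelling $L_1$. Since $t$ is decided in preferred labellings, again $g$ can change from $L_1$ iff $\varphi$ is unsatisfiable.

*Proof of Theorem 3.* If the parameter is bounded, guess $L'$, check the goal and the distance, and verify $L'$ by the algorithm of Section 5. The Cook–Levin theorem then gives the reduction.

Conversely, the last two constructions reduce unsatisfiability to both existence problems, with module size (4) for $p=w$ and $p=w^\circ$ respectively. Suppose $p$ is unbounded on $\mathcal N$. A reduction to SAT in time $2^{O(c)}n^{O(1)}$ would then put unsatisfiability in nondeterministic time $O(2^{\varepsilon s})$ for every $\varepsilon>0$, contrary to NETH. ∎

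### 6.4 Preferred Semantics: $w^+$ and $w^{+\uparrow}$

Maximality lets an SCC check clauses whose variables never meet, while passing around only $O(\log s)$ bits.

Let $\chi$ be one of $\psi$, $\psi^*$ and $\psi^\dagger$, placed in $N^+$. Remove the new sinks from all supports, which remain rooted. Treat the clauses at old nodes as in the basic circuit. A clause at a new sink is *assigned* to the SCC $K$ of that sink's in-neighbours. The support of each of its variables meets $K$.

For each $K$ that has assigned clauses we build a *tester*. List its clauses as $C_0,\dots,C_{2^\lambda-1}$ with $\lambda\ge1$, using each at most twice. Put $\lambda$ *address* wires on $K$. For each $j$ and each literal $\ell\in C_j$, choose a node of $K$ in the support of $\ell$, and put there the gate
$$E_{j,\ell}=\max\bigl(\neg\ell,\ \text{the }\lambda\text{ address literals that are false at address }j\bigr).$$
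Collect these gates inside $K$ to obtain $g_K=\mathrm{mk}(\min_{j,\ell}E_{j,\ell})$. Let $g_K$ latch the address wires.

Fix a two-valued assignment to the variables of $\chi$. Suppose that a solution of the tester has $g_K=1$, and complete its address to a number $j$. No address literal in $E_{j,\ell}$ has value $1$, so every $\ell\in C_j$ is false. Conversely, if $C_j$ is false, then address $j$ gives a fully decided solution with $g_K=1$.

A solution with $g_K=\frac12$ has all address wires undecided, and so lies below every other solution. By Lemma 1(i), we conclude:

> In every preferred labelling the variables are decided. Moreover, $g_K=1$ if some clause assigned to $K$ is false, and $g_K=\frac12$ otherwise.

Every two-valued assignment extends to a preferred labelling in polynomial time. In each tester, use the address of a false clause if there is one, and the unique solution otherwise.

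The three reductions now follow.

- **Counterfactuals.** Take $\chi=\psi$, the all-zero assignment and the goal $y^*$. Make all $F_z$ and $g_K$ heavy. They all keep their labels iff the new assignment is a model. So the answer is yes iff $\psi^*$ is satisfiable.
- **Semifactuals.** Take $\chi=\psi^\dagger$ and the all-zero assignment, so that all $F_z=0$ and all $g_K=1$. Make these gates heavy. They all change iff the new assignment is a model.
- **Skeptical acceptance.** Work over a network $N_r$ that attains $w^{+\uparrow}$, with $\chi=\psi^*$. Collect the maximum of all $\neg F_z$ and all $g_K$ at $r$. This gate is skeptically accepted iff $\varphi$ is unsatisfiable.

### 6.5 Semi-Stable Semantics: $\mathrm{fb}$

Range-maximality can use an address across a whole live component, regardless of edge directions.

Let $K$ be a live component that attains $p=\mathrm{fb}(N)$. By Fact 1, its fractional feedback vertex number $\tau$ is $\Omega(p/\Gamma(p))$. By linear programming duality, some distribution on its cycles uses each node with probability at most $1/\tau$.

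Transform $\varphi$ into an equisatisfiable formula with $O(s)$ clauses and $O(1)$ occurrences per variable. By repeating clauses, we may list them as $C_1,\dots,C_{2^\lambda-1}$, and we may assume that $C_1$ is not a tautology. Distribute the variables over the cycles in proportion to the distribution, and give each a wire on its cycle. Each node then carries $O(s/\tau)+O_N(1)$ wires.

Every node of $K$ has an in-neighbour in $K$, so we can put $\lambda$ address wires $a^1,\dots,a^\lambda$ on $K$. Their parent maps may have several cycles, so the address may differ from node to node. Fix $r\in K$ and add the following markers:

- *locks* $\mathrm{mk}(y)$ and $\mathrm{mk}(\neg y)$, for every variable $y$;
- *checks* $\mathrm{mk}(\max(a_u^i,\neg a_z^i))$ and $\mathrm{mk}(\max(\neg a_u^i,a_z^i))$ at $z$, for every $i$ and every edge $(u,z)$ of $N[K]$;
- *checks* $\mathrm{mk}(E_{j,\ell})$ for every $j\geq1$ and $\ell\in C_j$, at a node on the cycle of $\ell$ and using the address at that node;
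- the gate $g=\mathrm{mk}(\max_ia_r^i)$.

The module size satisfies (4). To determine the semi-stable labellings it suffices to compare the preferred ones, which are the solutions with decided wires. In these, only markers can be undecided.

The locks make the ranges for different assignments incomparable. Since $K$ is weakly connected, all checks are decided iff the address is the same at all nodes and is either $0$ or the number of a false clause.

Suppose the assignment falsifies some $C_j$. Address $j$ decides all checks and also $g$. So that solution is semi-stable, and every semi-stable labelling with this assignment has $g=1$.

Suppose instead that the assignment is a model. Only address $0$ decides all checks. So that solution is semi-stable, and it has $g=\frac12$.

The following are therefore equivalent:

- $\varphi$ is satisfiable;
- $g$ is not skeptically accepted;
- $\neg\max_ia_r^i$ is credulously accepted;
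- $g$ can change from a labelling that falsifies $C_1$ and has address $1$.

This gives the last four entries of Table 1 and completes the proof of Theorem 2. ∎

## 7 Discussion

**Other distances and several goals.** The algorithms solve $\mathsf{OPT}^\sigma$. They therefore cover every additive measure $\eta$ of Alfano et al. (2024), as well as prescribed sets of admissible labels for any number of goals.

**Unit weights.** The weights in Section 6 are polynomially bounded. A weight $\omega(a)$ can be replaced by $\omega(a)-1$ *leaves*, that is, new arguments that are attacked only by $a$ and attack nothing. This preserves the labellings under all four semantics, and turns the weighted distance into $\delta$. Conversely, leaves can be absorbed into costs. So Theorems 2 and 3 also hold for $\delta$, provided that leaves are not counted in $c$. We do not claim the lower bounds for $\delta$ when they are counted.

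**Scope of the lower bounds.** The lower bounds fix the network and let the modules grow, and several of them use self-attacks. They do not say that every class of AFs of unbounded lasso width is hard. For instance, AFs in which all arguments attack one another have large lasso width and few labellings.

## 8 Related Work

The explanation problems and their worst-case complexity are due to Alfano et al. (2024). Kim, Ordyniak and Szeider (2014) study the related problem of adjusting an extension, parameterized by the size of the change. Fichte et al. (2026) classify problems about distances between extensions. Modules with inputs and outputs are studied by Baroni et al. (2014).

Classical reasoning is fixed-parameter tractable in treewidth (Dunne 2007; Dvořák, Pichler and Woltran 2012), in the size of acyclic backdoors (Dvořák, Ordyniak and Szeider 2012), and in backdoor-treewidth (Dvořák et al. 2022). The last of these is the closest predecessor of Theorem 1, and Example 2 separates the two parameters. We do not subsume clique-width, or backdoors to AFs without even cycles.

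Branching and splitting into components is the principle of recursive conditioning (Darwiche 2001). Functional dependencies have been used to improve on treewidth in databases (Adler 2008) and in acyclic causal models (Darwiche 2020; Chen and Darwiche 2022). An AF has no designated inputs. Its choices arise on cycles, which may overlap with one another and with the paths that transmit those choices. Lemma 4 deals with this difficulty.

Our lower bounds follow the programme of Grohe (2007) and Marx (2010) for constraint satisfaction, and the use of concurrent flows to embed a formula is Marx's idea. The outline of Section 4 follows the approximation of separators and treewidth by Leighton and Rao (1999) and by Feige, Hajiaghayi and Lee (2008).

Latches and locks adapt the hardness gadgets of Dunne and Bench-Capon (2002) and of Dvořák and Woltran (2010), respectively. Naming a clause by a universally quantified address is a known device in treewidth lower bounds for quantified formulas (Lampis and Mitsou 2017). Here these devices are made to work on every network, and are matched by algorithms.

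## 9 Conclusions and Future Work

Under ETH and up to a polylogarithmic factor, we have determined the exponent of weighted explanation and of classical reasoning over every network of modules. Lasso width governs explanation under complete and stable semantics. Preferred semantics behaves as if any two nodes of an SCC could compare their values directly. Under semi-stable semantics, only the feedback vertex numbers of the live components matter. Under NETH, we have also located the boundary for efficient SAT encodings at the second level.

It remains open whether the factor $\Gamma$ can be reduced, and whether comparable lower bounds hold for modules of constant size. It would also be useful to combine lasso width with the parity of cycles, and to measure it on frameworks instantiated from structured argumentation.
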